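\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\title{Minimax bounds for warping functions estimated from overlapping samples: the effect of double marking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the registration of $m$ warped distribution functions from samples that share individuals. The leading example is an examination in which each board has an unknown increasing marking scale and receives $n$ scripts on average, of which up to $k$ on average also go to another board. For random allocation, error-free marks and bi-Lipschitz distribution functions, we bound the pointwise minimax quadratic risk of the warping functions from above and below, for every balanced design. The bounds match when no two linked boards are weakly connected, as on regular graphs that are edge-transitive, expanding or of bounded degree. The risk is then governed by $(\Id+kL)^{-1/2}$, where $L$ is the Laplacian of the design. It is of order $1/n$ without overlap. For $k\ge1$ it is of order $1/(nk)$ on a complete graph or a square torus, and larger by a logarithm on a ring. For uniformly random pairs of boards we also give an upper bound under marking errors, and an explicit ranking rule for error-free marks.
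\end{abstract}
{\small\noindent\textbf{Subject Class. MSC-2020}: 62G05, 62C20, 62R10.}

\section{Statistical model for warped distributions with shared individuals}

When one quantity is measured by $m$ instruments, each distorting the scale in its own increasing way, the distribution functions of the measurements are warped copies $f_i=f\circ h_i^{-1}$ of a single function. Dupuy, Loubes and Maza \cite{DLM} register such functions to their \emph{structural expectation}. They apply this to a question of equity: how should the marks of several boards of examiners be put on one scale? Their answer is to match the empirical quantiles of the boards. With $n$ candidates per board this leaves an error of order $n^{-1/2}$, because a severe board cannot be told from one that drew weak candidates. For an examination the size of theirs, the error is about 89 places in the final ranking, even if no examiner ever makes a mistake (Section~\ref{s:num}).

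Quantile matching and the related Wasserstein barycenter have been analysed in \cite{GLM,PZ,BGKL} and recently in \cite{Peng,Three}. The sampling theory developed there does not exploit individuals common to several groups. Yet sharing individuals is a standard way of linking scales \cite{KB}. For networks of scales with finitely many parameters, the effect of the linking design is studied in \cite{Bat,MKLP,Shavit}. In such models, and in parametric models of paired comparisons \cite{Shah,HOS}, the error typically involves the inverse of a graph Laplacian. For arbitrary increasing distortions, Wang and Shah \cite{WS} show that marks can be strictly more useful than ranks. Caragiannis, Krimpas and Voudouris \cite{CKV} bound the error made by averaging within-group ranks. To our knowledge, no minimax theory exists for a network of non parametric warps.

In this work we ask how much equity is gained by double marking, and which boards should share scripts. There are $m\ge2$ boards and $N\ge m$ candidates, and we put $n=N/m$. Candidate $x$ has an unobserved level $X_x$ with distribution function $f$, to which board $i$ would give the mark $h_i(X_x)$. The script goes to boards $I_x$ and $J_x$, with $I_x=J_x$ meaning that it is marked once. Writing $U_x=f(X_x)$ and $f_i=f\circ h_i^{-1}$, we observe
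\begin{equation}\label{model}
I_x,\quad J_x,\quad Y_x=f_{I_x}^{-1}(U_x),\quad Y'_x=f_{J_x}^{-1}(U_x),\qquad x=1,\dots,N.
\end{equation}
We treat the $h_i$ as fixed and set $\phi=\frac1m\sum_jh_j$, so that the structural expectation is $f\circ\phi^{-1}$. If the $h_i$ are random, as in \cite{DLM}, replacing $\phi$ by its expectation changes all corrected marks by the same increasing map and has no bearing on equity.

Three identifiable quantities are attached to a mark $y$ of board $i$. To each we associate a vector $v\in\mathbb R^m$, where $e_1,\dots,e_m$ is the canonical basis.
\begin{center}
\begin{tabular}{llll}
(a)& percentile & $f_i(y)$ & $v=e_i$\\
(b)& mark on board $j\ne i$ & $h_j\circ h_i^{-1}(y)=f_j^{-1}(f_i(y))$ & $v=e_i-e_j$\\
(c)& structural mark & $\phi\circ h_i^{-1}(y)=\frac1m\sum_jf_j^{-1}(f_i(y))$ & $v=e_i-\one/m$
\end{tabular}
\end{center}
Quantity (c) is the individual warping function of \cite{DLM}. We show that, with error-free marks and a good design, sharing $k\ge1$ scripts per board divides its minimax quadratic risk by a factor of order $k$. In particular, marking every script twice reduces the error from $n^{-1/2}$ to $n^{-1}$. This holds however many boards there are, even if most pairs of boards have no script in common.

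Section~\ref{s:main} states the minimax bounds and compares designs. Section~\ref{s:ext} treats further readers and marking errors. Section~\ref{s:num} gives an explicit ranking rule and returns to the examination of \cite{DLM}. The two main theorems are proved in Appendix~\ref{s:proofs}.

\section{Theoretical study of a particular case: error-free marks}\label{s:main}

\paragraph{Assumptions}
\begin{enumerate}
\item The $U_x$ are independent and uniform on $[0,1]$.
\item The pairs $(I_x,J_x)$ are i.i.d.\ and independent of the $U_x$, with $\Prob(I_x=i,J_x=j)=W_{ij}/m$. The \emph{design} $W$ is a known symmetric stochastic matrix. It is thus balanced: each board is first reader of $n$ scripts on average.
\item Each $f_i$ is an increasing bijection of $[0,1]$, and $f_i$ and $f_i^{-1}$ are $2$-Lipschitz.
\end{enumerate}
For a quantity $\vartheta$ among (a), (b), (c), let
$$\R(\vartheta)=\inf_{\hat\vartheta}\ \sup_{f_1,\dots,f_m}\E(\hat\vartheta-\vartheta)^2,$$
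the supremum being over the class of Assumption 3. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

Define
$$L=n(\Id-W),\qquad k=\max_iL_{ii},\qquad G_t=(\Id+tL)^{-1/2}.$$
Thus $k$ is the largest expected number of scripts that a board passes on to another board. The eigenvalues of $L$ satisfy $0=\lambda_1\le\dots\le\lambda_m\le2k$. Let $\kappa$ be the largest number such that
\begin{equation}\label{kappa}
\kappa\,(w_i-w_j)^2\le w^\top Lw\qquad\text{for all }w\in\mathbb R^m\text{ and all }i\neq j\text{ with }W_{ij}>0,
\end{equation}
with $\kappa=0$ if $W=\Id$. This is the least effective conductance between two linked boards. Taking $w=e_i$ shows that $\kappa\le k\le n$.

\subsection{Minimax risk of the warping functions}

\begin{theorem}[Upper bound]\label{t:up}
Under Assumptions 1--3, for every design and every $y\in[0,1]$, the quantities (a) and (b) satisfy
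$$\R(\vartheta)\le\frac Cn\,v^\top G_\kappa v.$$
\end{theorem}

\begin{theorem}[Lower bound]\label{t:low}
Under Assumptions 1--3, for every design and every $y\in[1/4,3/4]$, the quantities (a), (b) and (c) satisfy
$$\R(\vartheta)\ge\frac cn\,v^\top G_kv.$$
\end{theorem}

From now on fix $y\in[1/4,3/4]$, and let $\overline\R=\frac1m\sum_i\R(\phi\circ h_i^{-1}(y))$ be the mean minimax risk of the structural marks.

\begin{corollary}\label{c:spec}
Under Assumptions 1--3, for every design,
\begin{equation}\label{spec}
\frac cN\sum_{\ell=2}^m\frac1{\sqrt{1+k\lambda_\ell}}\ \le\ \overline\R\ \le\ \frac CN\sum_{\ell=2}^m\frac1{\sqrt{1+\kappa\lambda_\ell}}.
\end{equation}
If $\kappa\ge k/\rho$ with $\rho\ge1$, the two sides of \eqref{spec} agree up to a factor $C\sqrt\rho$, and so do the bounds of Theorems~\ref{t:up} and~\ref{t:low}.
\end{corollary}
\begin{proof}
Estimate (c) by averaging over $j$ the estimators of (b), and use Jensen's inequality. Since $G_t\one=\one$,
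$$\frac1{2m}\sum_{i,j}(e_i-e_j)^\top G_t(e_i-e_j)=\mathrm{tr}\,G_t-1=\sum_i(e_i-\one/m)^\top G_t(e_i-\one/m).$$
This gives \eqref{spec}. The last claim follows from $1+k\lambda\le\rho(1+\kappa\lambda)$.
\end{proof}

The square root has a simple heuristic explanation. Perturb each $f_j$ by a function $\psi_j$. The marks of each board resist with an energy $n\int\|\psi'\|^2$. A shared script ties two boards together at one level only, and adjusting the perturbation around these ties costs about $nk\int\psi^\top L\psi$. The Green function of the total energy at equal levels is of order $G_k/n$.

The proofs borrow two ideas from the theory of random surfaces. The upper bound combines the Brascamp--Lieb inequality with electrical networks, as in \cite{BLL,MaP}. The lower bound moves clusters of tight constraints rigidly, as in \cite{Ri,MiP}. Here the constraints are order relations, and they define a network that is itself random and correlated with the unknown levels.

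\subsection{Choice of the design}

Given a connected $d$-regular graph on the boards, with adjacency matrix $\mathsf A$, and $1\le k\le n$, the associated design is $L=k(\Id-\mathsf A/d)$. The condition $\kappa\ge k/\rho$ holds in three standard situations.
\begin{itemize}
\item On any such graph $\kappa\ge k/d$, by keeping one term of $w^\top Lw$.
\item On an edge-transitive graph $\kappa\ge k/2$. Indeed, by Foster's theorem \cite{LP}, with unit conductances the effective resistances across the $md/2$ edges add up to $m-1$.
\item For any design $\kappa\ge\lambda_2/2$, which covers expanders.
\end{itemize}

\begin{corollary}\label{c:designs}
Under Assumptions 1--3, the following hold.
\begin{enumerate}
\item[(i)] Every design has $\overline\R\ge c/(n(1+k))$. If $k\le1$, and in particular for single marking, $\overline\R\asymp1/n$.
\item[(ii)] If $k\ge1$, then $\overline\R\asymp1/(nk)$ on the complete graph and on the $s\times s$ torus, $s\ge3$. The same holds whenever $\lambda_2\ge\gamma k$, with constants depending on $\gamma>0$.
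\item[(iii)] If $k\ge1$, then on the ring with $m\ge3$ boards
$$\overline\R\asymp\frac{\log(1+\min(k,m))}{nk}.$$
For two boards at distance $r$ on the ring, (b) has risk at most $C\log(1+r)/(nk)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from $0\le\lambda_\ell\le2k$. If $\lambda_2\ge\gamma k$, each term on the right of \eqref{spec} is at most $\sqrt2/(\gamma k)$, and the complete graph has $\lambda_2\ge k$. On the torus, $\sqrt{k\lambda}\asymp k|\xi|/s$ for the nonzero integer frequencies $\xi\in(-s/2,s/2]^2$, and $\sum_\xi|\xi|^{-1}\le Cs$. On the ring the eigenvalues are $2k\sin^2(\pi\ell/m)$, and
$$\frac1m\sum_{1\le\ell\le m/2}\frac1{1+k\ell/m}\asymp\frac{\log(1+\min(k,m))}k.$$
Finally, in the Fourier basis,
$$(e_i-e_j)^\top G_\kappa(e_i-e_j)\le\frac Ck\sum_{1\le\ell\le m/2}\frac{\min(1,\ell r/m)^2}\ell\le\frac Ck\log(1+r).\qedhere$$
\end{proof}

So four partners per board are enough to reach the best order for a given $k$, while a ring loses a logarithm. Along a ring, errors do not add up link by link: the risk grows at most logarithmically with distance.

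Two limits should be noted. When $\kappa\ll k$ our bounds need not match, and we do not determine the rate. Also, the lower bound concerns the Lipschitz class and says nothing about smoother warps.

\section{Extensions to more general cases}\label{s:ext}

\subsection{More than two readers}

The step from one reader to two can change the rate. A bounded number of further readers, allocated in the same way, leaves our bounds unchanged up to constants.

\begin{proposition}\label{p:r}
Suppose that each script goes to an exchangeable $r$-tuple of boards, $r\ge2$, these tuples being i.i.d.\ and independent of the $U_x$. Suppose that Assumptions 1--3 hold for the first two boards. Then all results of Section~\ref{s:main} hold, with constants depending on $r$.
\end{proposition}
The proof is at the end of the appendix.

\subsection{Marks with errors}

Let the two readers now perceive different percentiles:
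\begin{equation}\label{noisy}
Y_x=f_{I_x}^{-1}(U_x),\qquad Y'_x=f_{J_x}^{-1}(U'_x).
\end{equation}
The pairs $(U_x,U'_x)$ are i.i.d.\ and independent of the allocation. They have uniform marginals and an arbitrary unknown joint law. The $f_i$ are any continuous distribution functions, strictly increasing on their supporting intervals. This covers marks $h_i(X+\varepsilon)$ with identically distributed errors, $f$ being then the distribution function of $X+\varepsilon$. Let $\delta=\E|U_x-U'_x|$.

\begin{theorem}\label{t:noise}
In model \eqref{noisy}, let all the $I_x$ and $J_x$ be independent and uniform. There are estimators, not depending on the law of $(U_x,U'_x)$, such that
$$\frac1m\sum_{i=1}^m\E\int|\hat f_i-f_i|\,df_i\le C\Big(\frac1{\sqrt N}+\frac1n+\sqrt{\frac\delta n}\Big).$$
\end{theorem}
The error $n^{-1/2}$ of the empirical distribution functions is thus improved when $m$ and $n$ are large and the readers mostly agree. We prove only this upper bound, and only for this design.

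\begin{proof}
A \emph{scoring rule} $g$ is a family of randomized maps $g_i$ from marks to real numbers, such that $g_J(f_J^{-1}(U))$ has a continuous distribution function $\Gamma$ when $J$ and $U$ are independent and uniform. Its error is $\epsilon(g)=\E|\Gamma(g_J(f_J^{-1}(U)))-U|$.

We improve $g$ with a fresh batch of $mn'$ candidates. Board $i$ takes the $M$ candidates of the batch with $I_x=i$. To a mark that exceeds exactly $K$ of their first marks, it assigns the $K$-th smallest of their scores $g_{J_x}(Y'_x)$, or $-\infty$ if $K=0$. Over all boards this produces finitely many values. Replace each by its rank among them plus an independent uniform variable on $[0,1]$, and call the resulting rule $g^+$.

Put $B_x=\Gamma(g_{J_x}(Y'_x))$. Given the $I_x$, the pairs $(U_x,B_x)$ are i.i.d.\ with uniform marginals, and $\E|U_x-B_x|\le d:=\epsilon(g)+\delta$. Add an independent copy $(U,B)$ to the $M$ pairs of board $i$, and let $T$ be the image under $\Gamma$ of the score assigned to $f_i^{-1}(U)$. The rank $R$ of $U$ in the enlarged sample is uniform and independent of the unordered sample. Moreover $B_{(R-1)}\le T\le B_{(R)}$, with $B_{(0)}=0$. So, given $M$,
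$$\E|T-U|\le\frac1{M+1}\,\E\sum_{l=1}^{M+1}|B_{(l)}-U_{(l)}|+\frac1{M+1}\le\sqrt{\frac d{M+1}}+\frac1{M+1}.$$
For the last step, the normalized sum is the $L^1$ distance between two empirical distribution functions. Their difference at $u$ is an average of copies of $\one_{U\le u}-\one_{B\le u}$, which is centered and has a variance whose integral in $u$ is at most $d$.

Now choose the board uniformly and condition on the batch. The uniformized score of $g^+$ is comonotone with $T$. As the monotone coupling minimizes the $L^1$ distance, this score is no farther from $T$ in $L^1$ than $U$ is. Since $\E(M+1)^{-1}\le1/n'$, we get
$$\E\,\epsilon(g^+)\le2\sqrt{(\epsilon(g)+\delta)/n'}+2/n'.$$

We may assume $N\ge4$. Start from purely random scores and use successive batches of sizes $2^t$, for all $t\ge0$ with $2^{t+2}\le N$. Let $n_t=2^t/m$ and $a_t=1/n_t+\sqrt{\delta/n_t}$. By induction, the expected error after batch $t$ is at most $12a_t$. Indeed $a_0\ge1$, $a_{t-1}\le2a_t$ and $2\sqrt{24}+2\le12$. The last batch has $n_t\ge n/8$.

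At least $N/2$ candidates remain. Let $\hat\Gamma$ be the empirical distribution function of their scores under the final rule $g$, and set $\hat f_i=\hat\Gamma\circ g_i$. Replacing $\Gamma$ by $\hat\Gamma$ adds at most $N^{-1/2}$ to the error.
\end{proof}

\section{A concrete application: ranking the candidates}\label{s:num}

The estimators of Theorem~\ref{t:up} are built from means of log-concave laws, and their constants are not meant for practice. When every script goes to two distinct boards chosen uniformly, and marks are error-free, the final ranking can be estimated by a very simple rule.

\medskip
\noindent\fbox{\begin{minipage}{0.95\textwidth}
Give each board a counter $Z_i=0$. Process a candidate once all candidates with a lower mark on either of that candidate's boards $i,j$ have been processed.
\begin{enumerate}
\item Estimate the candidate's rank from the bottom by $\hat R=1+m(Z_i+Z_j)/2$.
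\item Replace both $Z_i$ and $Z_j$ by $(Z_i+Z_j+1)/2$.
\end{enumerate}
\end{minipage}}
\medskip

This is the averaging process of \cite{AL} with a source term. It takes linear time once each board has sorted its marks.

\begin{proposition}\label{p:sweep}
In model \eqref{model} with Assumptions 1--2 and $W_{ij}=1/(m-1)$ for $i\ne j$, the candidate of true rank $r$ has $\E\hat R=r$ and
$$\E(\hat R-r)^2\le(m-2)^2/4,$$
for all $N$, all $r$ and all strictly increasing marking scales.
\end{proposition}
\begin{proof}
The output for a candidate is determined recursively by those of its predecessors on its two boards. We may therefore process candidates in their true order, in which the pairs of boards are i.i.d. Before step $r$ the counters add up to $r-1$. Let $z$ be the centered vector of counters and $D_r=\E\|z\|^2$. Then $\hat R-r=m(z_i+z_j)/2$ is centered, and
$$\E(z_i+z_j)^2=\frac{2(m-2)}{m(m-1)}D_r,\qquad\E(z_i-z_j)^2=\frac{2}{m-1}D_r.$$
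The step changes $\|z\|^2$ by $-\frac12(z_i-z_j)^2+(z_i+z_j)+\frac12-\frac1m$. Hence $D_{r+1}=(1-\frac1{m-1})D_r+\frac{m-2}{2m}$. Since $D_1=0$, we get $D_r\le(m-1)(m-2)/(2m)$, and the claim follows.
\end{proof}

Compare this with single marking by $m$ boards of exactly $n$ candidates. For the candidate of rank $a$ within a board, the number of weaker candidates elsewhere is beta-binomial with parameters $(N-n,a,n+1-a)$. Averaging its variance over $a$ shows that the best rule based on ranks has mean squared error
$$\frac{(N-n)(N+1)}{6(n+1)}.$$
The examination studied in \cite{DLM} has 13 boards and 4000 candidates. With $m=13$ and $n=308$, the root mean squared error is about $89$ places under single marking, and at most $5.5$ places under double marking. The first figure grows like $\sqrt N$, while the second bound does not depend on $N$. Both refer to the ideal model, without rounding or marking errors.

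\appendix
\section{Proofs and technical lemmas}\label{s:proofs}

We first study a Poisson version of the model, then deduce Theorem~\ref{t:up}, and finally prove the lower bound.

\subsection{Results for the Poisson model}

Let $\nu=n/4$. On $[0,2\nu]$ take the following independent Poisson processes. Each board $j$ has \emph{ruler points}, with rate $1$. Each ordered pair $\omega=(j,l)$ with $j\ne l$ and $W_\omega:=W_{jl}>0$ has \emph{links}, with rate $W_\omega$. Let $S$ be independent of them and uniform on $[0,2\nu]$.

The second, fourth, sixth, \dots\ ruler points of board $j$ are its \emph{ticks} $T_{j,1}<\dots<T_{j,M_j}$. With $T_{j,0}=0$ and $T_{j,M_j+1}=2\nu$, they cut the interval into closed \emph{cells}. Let $S_j$ be the largest $T_{j,a}\le S$. Fix a board $i$. The data $\D$ consist of
\begin{itemize}
\item the numbers of ruler points of each board and of links of each type;
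\item for each link, the indices of the cells containing it on its two boards;
\item the index of the cell of board $i$ containing $S$.
\end{itemize}

Define an electrical network whose vertices are the ticks and a \emph{ground}, formed by all the $T_{j,0}$. Each cell except the top cell of a board is a resistor between its ends. For each link, the intersection of its two cells is a resistor between its ends, if both ends are ticks. Each resistance is the squared length of the interval. A \emph{flow with sources} $(c_z)$ assigns currents to the resistors so that the net current leaving each tick $z$ is $c_z$. There is no condition at the ground. Its \emph{energy} is the sum of resistance times squared current.

\begin{lemma}\label{l:BL}
Let $(c_z)$ be $\D$-measurable. For any flow with these sources, possibly depending on the unobserved positions,
$$\E\,\Var\Big(\sum_zc_zT_z\,\Big|\,\D\Big)\le\E(\mathrm{energy}).$$
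\end{lemma}
\begin{proof}
Given $\D$, the ticks have a density $e^{-V}$ proportional to a product of lengths. There is one factor for each cell containing a ruler point in its interior, which includes all cells except possibly the top ones. There is one factor for the cell of $S$. For each link there is the length of the intersection of its cells, that is, the minimum of their upper ends less the maximum of their lower ends. All factors are concave in the ticks. So $V$ is convex on the bounded open convex set where they are positive.

Almost everywhere each factor $\ell$ is locally affine, and contributes $\nabla\ell\,\nabla\ell^\top/\ell^2$ to $\nabla^2V$. Hence, for $w$ defined on the ticks and equal to zero at the ground,
$$w^\top\nabla^2V\,w\ge\sum_{\text{resistors }zz'}\frac{(w_z-w_{z'})^2}{\text{resistance}}.$$
Summation by parts and Cauchy--Schwarz give $(c^\top w)^2\le\mathrm{energy}\cdot w^\top\nabla^2Vw$. Thus $c^\top(\nabla^2V)^{-1}c\le\mathrm{energy}$.

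The Brascamp--Lieb inequality \cite{BL,BoL} states that $\Var(c^\top T)\le\E\,c^\top(\nabla^2V(T))^{-1}c$ if $T$ has density $e^{-V}$ on an open convex set, with $V$ of class $C^2$ and $\nabla^2V$ positive definite. To apply it, express each minimum and maximum through an absolute value. Replace $|x|$ by a smooth convex majorant equal to $|x|$ for $|x|\ge\epsilon$. The factors remain concave and do not increase. At almost every point they agree locally with the original ones for small $\epsilon$. The cell factors alone bound the inverse Hessian uniformly. Dominated convergence as $\epsilon\to0$ concludes the proof.
\end{proof}

\begin{lemma}\label{l:flow}
For every $v\in\mathbb R^m$ there is a flow with source $v_j$ at $S_j$, $j=1,\dots,m$, whose expected energy is at most $Cn\,v^\top G_\kappa v$.
\end{lemma}
\begin{proof}
Condition on $S$ and write $G=G_\kappa$. For $\omega=(j,l)$ let $b_\omega=e_j-e_l$, so that $\sum_\omega W_\omega b_\omega b_\omega^\top=2L/n$. We have
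\begin{equation}\label{Gfacts}
\kappa\,GLG=\Id-G^2,\qquad\kappa\|LG\|\le\sqrt2\,n,\qquad\kappa\,b_\omega^\top Gb_\omega\le\sqrt2.
\end{equation}
The first two facts are spectral. For the third, \eqref{kappa} gives
$$\kappa^2\|Gb_\omega\|^2=\sup_{w\neq0}\frac{\kappa^2(b_\omega^\top w)^2}{\|w\|^2+\kappa w^\top Lw}\le1.$$

\emph{Useful links.} Let $q=\lfloor S\rfloor\le n/2$. Cut $(0,S]$ into the slabs $B_r=(S-r-1,S-r]$, $0\le r<q$, and $B_q=(0,S-q]$. Divide a slab with $r<q$ into five equal parts, numbered from the bottom. Let $N_\omega$ count the links of type $\omega=(j,l)$ in part 3. Set $\eta_\omega=N_\omega$ if both of the following hold, and $\eta_\omega=0$ otherwise:
\begin{itemize}
\item board $j$ has two ruler points in part 1, two in part 4, and no other in the slab;
\item board $l$ has two ruler points in part 2, two in part 5, and no other in the slab.
\end{itemize}
Of two consecutive ruler points, exactly one is a tick. So each link counted by $\eta_\omega$ gives a resistor of resistance at most $1$, between the tick of $j$ in part 4 and the tick of $l$ in part 2.

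The $\eta_\omega$ depend only on the Poisson points in the slab, and $\E\eta_\omega=\gamma W_\omega$ for a universal $\gamma\in(0,1)$. We have $\Var\,\eta_\omega\le W_\omega$. For $\omega'\ne\omega$, the covariance of $\eta_\omega$ and $\eta_{\omega'}$ vanishes unless the pairs share a board, and is then at most $W_\omega W_{\omega'}$ in absolute value. The pairs containing a given board have total weight at most $2$. Therefore
\begin{equation}\label{cov}
\sum_{\omega'}|\Cov(\eta_\omega,\eta_{\omega'})|\le5W_\omega.
\end{equation}

\emph{The flow.} Currents run down the boards. Let $\theta_r\in\mathbb R^m$ be the currents entering slab $r$, with $\theta_0=v$. Put $\epsilon=\gamma/11$ and $a_\omega=b_\omega^\top G\theta_r$. Through each link counted by $\eta_\omega$, send the current $\epsilon\kappa a_\omega$ from $j$ to $l$. Thus
$$\theta_{r+1}=\theta_r-\epsilon\kappa X,\qquad X=\sum_\omega\eta_\omega a_\omega b_\omega.$$
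The currents $\theta_q$ run straight to the ground. Note that $\theta_r$ depends only on the slabs above $B_r$.

Let $V_r=\theta_r^\top G\theta_r$ and $Q_r=\sum_\omega W_\omega a_\omega^2=\frac2n\theta_r^\top GLG\theta_r$. Given $\theta_r$, the mean of $X$ is $\frac{2\gamma}nLG\theta_r$. Separating the mean from the fluctuation, and using \eqref{Gfacts} and \eqref{cov},
$$\kappa\,\E(X^\top GX\mid\theta_r)\le\frac{2\kappa\|LG\|}nQ_r+\sqrt2\sum_{\omega,\omega'}|\Cov(\eta_\omega,\eta_{\omega'})|\,|a_\omega a_{\omega'}|\le11Q_r.$$
It follows that
$$\E(V_{r+1}\mid\theta_r)\le V_r-2\epsilon\gamma\kappa Q_r+11\epsilon^2\kappa Q_r=V_r-\epsilon\gamma\kappa Q_r.$$
Hence $\E V_r\le V_0$ and $\sum_{r<q}\kappa\,\E Q_r\le CV_0$. By \eqref{Gfacts} and $G^2\preceq G$, we have $\|\theta_r\|^2\le V_r+\frac n2\kappa Q_r$. Also $\|\theta_q\|^2\le2nV_q$, since $G\succeq\Id/(2n)$. So
\begin{equation}\label{sum}
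\sum_{r\le q}\E\|\theta_r\|^2+\sum_{r<q}\kappa^2\,\E Q_r\le CnV_0.
\end{equation}

\emph{The energy.} The links of slab $r$ contribute at most $\kappa^2\E Q_r$ on average. Consider the cells of board $j$ whose upper end lies in $B_r$. Each carries a current of size at most
$$|\theta_{r,j}|+\kappa\sum_{\omega\ni j}N_\omega|a_\omega|,$$
the sum being absent for $r=q$. Their total resistance is at most $(1+\Delta)^2$, where $\Delta$ is the distance from the bottom of $B_r$ down to the second ruler point of $j$ below it, or to $0$ if there is none. This variable is stochastically dominated by a Gamma$(2)$ variable, and is independent of $\theta_r$ and of the $N_\omega$. The $N_\omega$ are independent Poisson variables with means $W_\omega/5$, so
$$\E\Big[\Big(\sum_{\omega\ni j}N_\omega|a_\omega|\Big)^2\,\Big|\,\theta_r\Big]\le\sum_{\omega\ni j}W_\omega a_\omega^2.$$
Summing over $j$ and $r$, the expected energy is at most a constant times the left side of \eqref{sum}.
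\end{proof}

\begin{lemma}\label{l:poisson}
There is a $\D$-measurable $\hat S$ with $\E(\hat S-S)^2\le Cn\,e_i^\top G_\kappa e_i$. For $j\ne i$ and $v=e_i-e_j$, there is a $\D$-measurable index $\hat a$ with $\E(T_{j,\hat a}-S)^2\le Cn\,v^\top G_\kappa v$.
\end{lemma}
\begin{proof}
Both right-hand sides exceed a positive constant, and $\E(S-S_i)^2\le C$. The index of $S_i$ is part of $\D$. So the first claim follows from the two lemmas, with $\hat S=\E(S_i\mid\D)$.

For the second, let $\hat a$ be the largest $a\in\{0,\dots,M_j\}$ with $\E(T_{j,a}\mid\D)\le\hat S$. Put $D=|T_{j,\hat a}-S|$, and let $\Sigma$ be the sum of the squared lengths of the cells of board $j$ that meet $[S-D,S+D]$. By the choice of $\hat a$,
$$\big(\E(S_i-T_{j,\hat a}\mid\D)\big)^2\le\E\big((T_{j,\hat a+1}-T_{j,\hat a})^2\mid\D\big)\le\E(\Sigma\mid\D).$$
Add to the flow of Lemma~\ref{l:flow} a unit current along board $j$ from $S_j$ to $T_{j,\hat a}$, whose energy is at most $\Sigma$. The result has sources $+1$ at $S_i$ and $-1$ at $T_{j,\hat a}$, so Lemma~\ref{l:BL} bounds the conditional variance of $S_i-T_{j,\hat a}$. Altogether,
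\begin{equation}\label{selfbound}
\E D^2\le Cn\,v^\top G_\kappa v+C\,\E\Sigma.
\end{equation}
For $l\in\mathbb Z$, let $\Sigma_l$ be the sum of the squared lengths of the cells of board $j$ meeting $[S+l,S+l+1]$. Comparison with Gamma variables gives $\E\Sigma_l^4\le C$. Hence $\Sigma^*=\sup_l\Sigma_l/\sqrt{1+|l|}$ has a bounded fourth moment. Since $\Sigma\le C\Sigma^*(1+D)^{3/2}$, H\"older's inequality gives $\E\Sigma\le C(1+\E D^2)^{3/4}$. As $D$ is bounded, this term can be absorbed into the left side of \eqref{selfbound}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:up}}

Randomized estimators may be used, since the loss is convex. Keep the first $N'$ candidates, where $N'$ is Poisson with mean $N/2$. If $N'>N$, output $0$. This costs at most $e^{-cN}\le C/n^2$, which is within the claimed bound.

Toss a fair coin for each candidate kept. On heads it becomes a ruler point of board $I_x$. On tails it becomes a link of type $(I_x,J_x)$, or is discarded if $I_x=J_x$. Draw $Z$ uniformly on $[0,\nu]$ and give the candidate the unobserved position $Z+\nu U_x$. This yields the Poisson processes above on $[Z,Z+\nu]$. Simulate them independently on the rest of $[0,2\nu]$.

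The resulting processes are independent of $Z$. Put $S=Z+\nu f_i(y)$. The data $\D$ can be computed, because the order of positions on a board is the order of marks, and $S$ corresponds to the mark $y$ of board $i$. The density of $S$ is at most twice the uniform density on $[0,2\nu]$. So the bounds of Lemma~\ref{l:poisson} hold, up to a factor $2$, for the same functions of $\D$.

Estimate (a) by $(\hat S-Z)/\nu$. Estimate (b) by the mark of the tick $T_{j,\hat a}$ if it comes from a real candidate, by $0$ if it lies below $Z$, and by $1$ if it lies above $Z+\nu$. The errors are at most $|\hat S-S|/\nu$ and $2|T_{j,\hat a}-S|/\nu$ respectively, which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{t:low}}

We build two priors under which $\vartheta$ is well separated while the data have nearly the same law. Write $G=G_k$ and $p=v^\top Gv$. Since $\frac12\le\|v\|^2\le2$, we have $p\ge1/(3(1+k))$ and $np\ge1/6$. Let $A$ be a large universal constant, on which the constants $C$ below do not depend. Set
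$$\tau=\frac1{A(1+k)},\qquad t_0=\frac1{A^2\sqrt{np}},\qquad\sigma=A^{1/4}t_0\sqrt{\tau p}.$$
Then
\begin{equation}\label{small}
At_0\le C/A,\qquad\sigma/\tau\le CA^{-5/4},\qquad\sigma/(t_0p)\le CA^{-1/4}.
\end{equation}

\paragraph{Step 1: the priors.}
Using the spectral positive part, define
$$\psi(u)=\big(G-A|u-y|\,\Id\big)_+v\in\mathbb R^m.$$
Then $\psi(y)=Gv$, $\psi(0)=\psi(1)=0$ and $\|\psi'\|\le\sqrt2A$. Computing in an eigenbasis, and using $\lambda/(1+k\lambda)\le3/(1+k)$ for $0\le\lambda\le2k$, we get
\begin{equation}\label{energy}
\int\|\psi'\|^2=2Ap,\qquad\int\psi^\top L\psi\le2\tau p.
\end{equation}
Take a grid $0=y_0<\dots<y_K=1$ containing $y$, with steps in $[\tau,2\tau]$. A \emph{site} is a pair $z=(j,a)$, and it is a boundary site if $a\in\{0,K\}$. Write $\psi_z=\psi_j(y_a)$ and $u_z=y_a+t\psi_z$.

Under $\Prob_t$, $0\le t\le t_0$, each $f_j$ is affine between grid points, with
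$$F_z:=f_j(y_a)=u_z+\zeta_z.$$
Here $\zeta_z=0$ at boundary sites. The other $\zeta_z$ are i.i.d.\ with density $\varrho$ proportional to $\cos^4(\pi\zeta/(2\sigma))$ on $[-\sigma,\sigma]$. By \eqref{small}, all slopes lie in $[3/4,5/4]$ for large $A$, so Assumption 3 holds.

\paragraph{Step 2: separation.}
In case (a), $\vartheta=y+tp+\zeta_z$ for one site $z$. In cases (b) and (c), write $v=e_i-\pi$ with $\pi=e_j$ or $\pi=\one/m$, so that $\vartheta=\sum_l\pi_lf_l^{-1}(f_i(y))$. The numbers $d_l=\psi_i(y)-\psi_l(y)$ satisfy $\sum_l\pi_ld_l=p$.

We claim that $d_l\ge0$ whenever $\pi_l>0$. This is clear in case (b). In case (c), $d_l=G_{ii}-G_{li}$. The matrix $G^{-1}$ is a positive multiple of $(\Id-\beta W)^{1/2}$ with $0\le\beta<1$. By the binomial series its off-diagonal entries are nonpositive, and its rows sum to $1$. If the maximum of $Ge_i$, which is positive, were attained at some $l\neq i$, the $l$-th coordinate of $G^{-1}Ge_i=e_i$ would be positive. This proves the claim.

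Since $|f_i(y)-f_l(y)-td_l|\le2\sigma$, in all three cases
$$\vartheta\le y+4\sigma\ \text{ under }\Prob_0,\qquad\vartheta\ge y+t_0p/2-4\sigma\ \text{ under }\Prob_{t_0}.$$
By \eqref{small}, the gap is at least $t_0p/4$ for large $A$.

\paragraph{Step 3: a motion that leaves the data unchanged.}
A candidate with $I_x\ne J_x$ has a mark in one grid interval on each of its two boards. Say that it \emph{joins} the four sites at the ends of these intervals. This divides the sites into connected clusters. In each cluster choose a representative by a fixed rule, taking a boundary site if there is one. Let $\xi_z$ be the value of $\psi$ at the representative of the cluster of $z$. Then $\xi$ is a function of the data, takes finitely many values, and vanishes at boundary sites. Extend it affinely to functions $\xi_j$ on $[0,1]$.

Condition on the allocation. Under $\Prob_t$, the values $F$ at interior sites and the first marks $Y$ have joint density
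$$q_t(F,Y)=\prod_{z=(j,a)}\varrho(F_z-y_a-t\psi_z)\prod_xf'_{I_x}(Y_x).$$
The second marks are determined by $f_{J_x}(Y'_x)=f_{I_x}(Y_x)$. For small $s$, the map $(F,Y)\mapsto(F+s\xi,Y)$ adds the same amount to both sides of each such equation. So it changes neither the data nor $\xi$. It is therefore injective and a translation on each of finitely many sets, so it preserves Lebesgue measure. For any function $g$ of the data with values in $[0,1]$, and small $s$, we obtain
$$\E_{t+s}\,g=\int g\;q_{t+s}(F+s\xi,Y)\,dF\,dY,$$
where the integral is over those $F$ with slopes in $[1/2,2]$.

The integrand has two bounded continuous derivatives in $s$. Differentiating once, and averaging over the allocation, gives $\frac d{dt}\E_tg=\E_t(g\Lambda)$, where $\Lambda=\partial_s\log q_{t+s}(F+s\xi,Y)|_{s=0}$. Differentiating twice with $g=1$ gives
\begin{equation}\label{fisher}
\E_t\Lambda^2=\E_t\sum_{z\text{ interior}}(\xi_z-\psi_z)^2(-\log\varrho)''(\zeta_z)+\E_t\sum_x\Big(\frac{\xi'_{I_x}(Y_x)}{f'_{I_x}(Y_x)}\Big)^2.
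\end{equation}

\paragraph{Step 4: the clusters are small.}
We show that there are numbers $w_z$, not depending on $\zeta$, such that
\begin{equation}\label{perc}
\E_t\big((\xi_z-\psi_z)^2\mid\zeta\big)\le w_z,\qquad\sum_zw_z\le C\tau p.
\end{equation}
The same bounds will hold with one candidate removed.

If candidate $x$ joins $z$ to another site, then $|U_x-u_z|\le5\tau$. So, given $\zeta$, a given candidate joins two distinct sites $z=(j,a)$ and $z'=(l,b)$ with probability at most $\mu(z,z')/N$, where
$$\mu(z,z')=20\,\tau\,|L_{jl}|\,\one\{|u_z-u_{z'}|\le10\tau\}.$$
This includes the case $j=l$. On each board the $u_z$ are at least $\tau/2$ apart. Hence the symmetric matrix $\mu$ has row sums at most $Ck\tau\le1/2$, for large $A$.

A shortest chain $z=z_0,\dots,z_q$ from $z$ to its representative uses $q$ distinct candidates, and candidates are independent given $\zeta$. By a union bound and Cauchy--Schwarz, we may take
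$$w_z=\sum_{q\ge1}q\sum_{z_1,\dots,z_q}\ \prod_{r=1}^q\mu(z_{r-1},z_r)\ \sum_{r=1}^q(\psi_{z_r}-\psi_{z_{r-1}})^2.$$
Then $\sum_zw_z\le\sum_qq^22^{1-q}\,\mathcal E=12\,\mathcal E$, where $\mathcal E=\sum_{z,z'}\mu(z,z')(\psi_z-\psi_{z'})^2$.

Suppose $\mu(z,z')>0$ and let $\Delta=|\psi_z-\psi_{z'}|$. Then $|y_a-y_b|\le10\tau+t\Delta$, and so
$$\Delta\le|\psi_j(y_a)-\psi_l(y_a)|+\int_{|u-y_a|\le10\tau}|\psi'_l|+\sqrt2At\Delta.$$
By \eqref{small} the last term is at most $\Delta/2$. Therefore
$$\Delta^2\le C\int_{|u-y_a|\le10\tau}\Big(\tau^{-1}(\psi_j-\psi_l)^2+\tau(\psi_j'^2+\psi_l'^2)\Big).$$
For given $z$ and $l$, boundedly many $b$ occur, and each $u$ lies in boundedly many windows. Summing and using \eqref{energy},
$$\mathcal E\le C\int\psi^\top L\psi+Ck\tau^2\int\|\psi'\|^2\le C\tau p.$$
This proves \eqref{perc}.

\paragraph{Step 5: conclusion.}
The function $(-\log\varrho)''$ is nonnegative, with mean at most $C/\sigma^2$ under $\varrho$. By \eqref{perc}, the first term of \eqref{fisher} is at most $C\tau p/\sigma^2$.

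In the second term, a candidate with $I_x\ne J_x$ contributes zero, because $\xi_{I_x}$ is constant on its grid interval. A candidate with $I_x=J_x$ does not affect $\xi$, which then equals the field $\xi^{(x)}$ built from the other candidates. So the second term is at most
$$\frac Cm\sum_x\E_t\int\|(\xi^{(x)})'\|^2\le Cn\Big(\int\|\psi'\|^2+\frac1\tau\sum_zw_z\Big)\le CAnp.$$
Thus $t_0^2\,\E_t\Lambda^2\le CA^{-1/2}+CA^{-3}\le1/4$ for large $A$. Integrating over $t$ gives $|\E_{t_0}g-\E_0g|\le1/2$ for every test $g$.

By Step 2, any estimator therefore misses $\vartheta$ by at least $t_0p/8$ with probability at least $1/4$, under $\Prob_0$ or under $\Prob_{t_0}$. Hence $\R(\vartheta)\ge(t_0p)^2/256=p/(256A^4n)$.\qed

\begin{proof}[Proof of Proposition~\ref{p:r}]
For the upper bound, keep only the first two marks of each script. For the lower bound, let a candidate whose boards are not all equal join the ends of all its grid intervals. By exchangeability and a union bound, Step 4 holds with $\mu$ multiplied by $r(r-1)/2$. The other steps are unchanged, with $A$ depending on $r$.
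\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AL} D. Aldous and D. Lanoue. A lecture on the averaging process. \emph{Probab. Surv.} 9, 2012.
\bibitem{Bat} M. Battauz. IRT test equating in complex linkage plans. \emph{Psychometrika} 78, 2013.
\bibitem{BGKL} J. Bigot, R. Gouet, T. Klein and A. L\'opez. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. \emph{Electron. J. Stat.} 12, 2018.
\bibitem{BoL} S. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.
\bibitem{BL} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{BLL} H. Brascamp, E. Lieb and J. Lebowitz. The statistical mechanics of anharmonic lattices. \emph{Bull. Inst. Internat. Statist.} 46, 1975.
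\bibitem{CKV} I. Caragiannis, G. Krimpas and A. Voudouris. Aggregating partial rankings with applications to peer grading in massive online open courses. arXiv:1411.4619.
\bibitem{DLM} J.-F. Dupuy, J.-M. Loubes and E. Maza. Non parametric estimation of the structural expectation of a stochastic increasing function. \emph{Stat. Comput.} 21, 2011. arXiv:0812.3252.
\bibitem{GLM} S. Gall\'on, J.-M. Loubes and E. Maza. Statistical properties of the quantile normalization method for density curve alignment. \emph{Math. Biosci.} 242, 2013.
\bibitem{HOS} J. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.
\bibitem{KB} M. Kolen and R. Brennan. \emph{Test Equating, Scaling, and Linking}. Springer, third edition, 2014.
\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MKLP} R. MacKay, R. Kenna, R. Low and S. Parker. Calibration with confidence: a principled method for panel assessment. \emph{R. Soc. Open Sci.} 4, 2017.
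\bibitem{MaP} A. Magazinov and R. Peled. Concentration inequalities for log-concave distributions with applications to random surface fluctuations. \emph{Ann. Probab.} 50, 2022.
\bibitem{MiP} P. Mi{\l}o\'s and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. \emph{Comm. Math. Phys.} 340, 2015.
\bibitem{Three} Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.
\bibitem{PZ} V. Panaretos and Y. Zemel. Amplitude and phase variation of point processes. \emph{Ann. Statist.} 44, 2016.
\bibitem{Peng} J. Peng, F. Stijven, L. Wang and P. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.
\bibitem{Ri} T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. \emph{Comm. Math. Phys.} 274, 2007.
\bibitem{Shah} N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. arXiv:1505.01462.
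\bibitem{Shavit} A. Shavit. Comparing measurements of pictorial depth: conditions for placing methods, observers and depiction styles on one scale. arXiv:2610.35200.
\bibitem{WS} J. Wang and N. Shah. Your 2 is my 1, your 3 is my 9: handling arbitrary miscalibrations in ratings. arXiv:1806.05085.
\end{thebibliography}
\end{document}
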